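# Automatic Debiased Machine Learning Below the $n^{-1/4}$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased machine learning for a generalized regression requires either an affine residual or a regression learner that converges faster than $n^{-1/4}$. We determine what lies between these two cases. For linear effects in a generalized linear model with any smooth link, rescaling the residual as in Halley's method lowers the required rate to $n^{-1/6}$ in $L^4$. This takes one Riesz regression and the usual product condition. For any generalized regression with a smooth residual, $q$ automatically learned debiasing functions lower the required rate to $n^{-1/(2q+2)}$ in the supremum norm. We give matching lower bounds over all estimators and all choices of debiasing functions. More generally, for the average of any smooth functional of a conditional law and any $q$ auxiliary functions, either the required rate is $n^{-1/(2k)}$ for an integer $2\le k\le q+2$, or every polynomial rate is enough. With one debiasing function, the only possible thresholds are $n^{-1/4}$ and $n^{-1/6}$.

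## 1. Introduction

Average log-odds, average quantile effects and probit coefficients depend on an unknown function that is not a conditional mean. Chernozhukov, Newey, Quintas-Martínez and Syrgkanis (2021), henceforth CNQS, call such a function $\gamma_0$ a generalized regression. It is identified by a residual $\rho$. They remove the first order bias of a learner $\hat\gamma$ by adding $\hat\alpha\rho$ to the plug-in formula, and they obtain $\hat\alpha$ from a weighted Riesz regression.

Their theory has two rate conditions. The product of the errors of $\hat\gamma$ and $\hat\alpha$ must be $o_p(n^{-1/2})$. In addition, unless $\rho$ is affine, the error of $\hat\gamma$ must be $o_p(n^{-1/4})$, however good $\hat\alpha$ is. The second condition is familiar from Newey (1994). Jin and Syrgkanis (2025) give a corresponding minimax lower bound when all that is known is the mean square error of the two learners.

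The debiasing function is not determined by the parameter, however. Multiplying a conditionally centered residual by a positive function of $\gamma$ leaves $\gamma_0$ unchanged but changes the function that has to be learned. One could also learn several auxiliary functions. This paper finds the rate that $\hat\gamma$ needs once these choices are made as well as possible.

The first contribution is an estimator for generalized linear models that needs only $n^{-1/6}$. We rescale the residual so that its conditional mean has no curvature at $\gamma_0$. This removes both the squared regression error from the score and the first order effect of $\hat\gamma$ on the Riesz regression.

The second contribution covers all generalized regressions with a smooth residual. We let the debiasing function be a polynomial in $\gamma$ with $q$ unknown coefficient functions, and learn it by a fixed number of Riesz regressions. The required rate becomes $n^{-1/(2q+2)}$.

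The third contribution is a converse that applies to the average of any smooth functional of a conditional law, any auxiliary functions and any estimator. The required rate is governed by one integer $k$, and $q$ auxiliary functions force $k\le q+2$ or $k=\infty$. Both of our estimators attain the best possible $k$. The table gives the thresholds, each of which holds alongside the product condition.

| Regression | Auxiliary functions | Threshold for $\hat\gamma$ |
|---|---|---|
| Generalized linear, linear fractional link | 1 | none |
| Generalized linear, any other link | 1 | $n^{-1/6}$ |
| Residual with linearly independent derivatives, such as a quantile | $q$ | $n^{-1/(2q+2)}$ |
| Any smooth functional | $q$ | $n^{-1/(2k)}$ with $2\le k\le q+2$, or any polynomial rate |

The improvement has two costs. The error of $\hat\gamma$ must be controlled in a norm stronger than $L^2$, and we prove that this is unavoidable. Also, the product condition now refers to the new debiasing functions, so there is a gain only when these are easier to learn than $\gamma_0$. For generalized linear models we prove that no other single function can give a gain.

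Several lines of earlier work are close to ours. Mackey, Syrgkanis and Zadik (2018) introduced higher order orthogonality, including orthogonality for a subset of derivatives, and obtained rates of the form $n^{-1/(2k)}$. Their construction uses restrictions on the treatment noise in a partially linear model. Our scores are higher order orthogonal in $\gamma$ alone, and they exist in nonparametric models. Higher order influence functions (Robins et al., 2008) and recent second order corrections (Chernozhukov and Shi, 2026; Escanciano and Terschuur, 2026) estimate the quadratic bias using a space that approximates the regression error. We use no such space. Gu et al. (2026) relax the condition on $\hat\alpha$ rather than the one on $\hat\gamma$. That a change of nuisance function can give exact double robustness is known for the odds ratio (Tchetgen Tchetgen, Robins and Rotnitzky, 2010; Tan, 2019). Affine residuals belong to the class of Rotnitzky, Smucler and Robins (2021).

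We also borrow several ideas. Halley's method is Newton's method applied to $f/\sqrt{f'}$ (Bateman, 1938), and Gerlach (1994) treats higher order multipliers. The $L^4$ bounds for orthogonal losses follow Foster and Syrgkanis (2023). The minimax framework is that of Balakrishnan, Kennedy and Wasserman (2023). Our lower bounds combine random partitions, as in Robins and Ritov (1997), with moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

Section 2 treats generalized linear models and Section 3 treats general residuals. Section 4 gives the converse results. Proofs are in the Appendix.

## 2. Average Effects for Generalized Linear Models

### 2.1. Parameters of Interest

We observe i.i.d. copies $W_1,\dots,W_n$ of a vector $W$ that contains regressors $X$. Its law may change with $n$, provided the bounds in our assumptions do not. We write $\|g\|_p$ for the $L^p$ norm, $\|g\|=\|g\|_2$, and $\|g\|_\infty=\sup_x|g(x)|$. The letters $C,c$ denote positive constants that do not depend on $n$.

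Let $\Gamma$ be a closed linear subspace of $L^2(X)$. The parameter is $\theta_0=E[m(W,\gamma_0)]$, where $\gamma_0\in\Gamma$.

**Assumption 1.** The map $g\mapsto m(W,g)$ is linear. For bounded $g\in\Gamma$, $E[m(W,g)^2]\le M\|g\|^2$ and $|m(W,g)|\le M\|g\|_\infty$.

In this section $\gamma_0$ satisfies
$$E[Y\mid X]=\mu(\gamma_0(X))\,E[S\mid X]\tag{2.1}$$
for a known function $\mu$ and observed variables $Y$ and $S$. The usual generalized linear model has $S=1$. A general $S$ allows for exposures or missing outcomes.

**Assumption 2.** $Y$ and $S$ are bounded and $E[S\mid X]\ge1/M$. The function $\gamma_0$ and its learners belong to $\Gamma$ and take values in a fixed compact interval $I$. On $I$, $\mu$ is three times continuously differentiable and $\mu'>0$. With $w_0(X)=E[S\mid X]\sqrt{\mu'(\gamma_0(X))}$, there is a bounded $\alpha_0\in\Gamma$ such that
$$E[m(W,g)]=E[w_0(X)\alpha_0(X)g(X)]\quad\text{for all bounded }g\in\Gamma.\tag{2.2}$$

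This $\alpha_0$ is the weighted Riesz representer that belongs to the *Halley residual*
$$\rho(W,a)=\frac{Y-S\mu(a)}{\sqrt{\mu'(a)}}.\tag{2.3}$$
For a canonical link and $S=1$, it is the Pearson residual.

**Example 1 (Average Log-Odds).** Let $X=(D,Z)$ with $D$ binary, let $Y$ be binary, $S=1$, and let $\mu$ be logistic. Then
$$\rho(W,a)=Ye^{-a/2}-(1-Y)e^{a/2},$$
which is the residual of the exponential loss used in boosting (Friedman, Hastie and Tibshirani, 2000). For the effect $m(W,\gamma)=\gamma(1,Z)-\gamma(0,Z)$ in the application of CNQS,
$$\alpha_0(d,z)=\frac{2d-1}{\sqrt{\Pr(D=d,Y=1\mid z)\Pr(D=d,Y=0\mid z)}}.$$
This function can be much simpler than $\gamma_0$. Consider the single arm $m(W,\gamma)=\gamma(1,Z)$, and suppose units are sampled by Neyman allocation, $\Pr(D=1\mid z)\propto\mu'(\gamma_0(1,z))^{-1/2}$. Then $\alpha_0(1,z)$ is constant, however irregular $\gamma_0$ is.

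**Example 2 (A High Dimensional Probit Coefficient).** Let $\Gamma=\{x\mapsto x^\top b\}$, let $\mu$ be the normal distribution function, and let $m$ return the first coordinate of $b$. Assumption 1 holds if the smallest eigenvalue of $E[XX^\top]$ is bounded away from zero.

**Example 3 (Average Odds).** When $\Gamma$ is unrestricted, we can choose the scale of $\gamma$ on which the effect is linear. For the odds this gives $\mu(a)=a/(1+a)$, and (2.3) becomes $Y-(1-Y)a$. This residual is affine, so here the rescaling produces a doubly robust score.

### 2.2. Estimation

Primes on $\rho$ denote derivatives in $a$. Put $u=(\mu')^{-1/2}$. Because $u^2\mu'=1$, we have $2u'\mu'+u\mu''=0$, and hence $(u\mu)''=u''\mu$. Therefore
$$\rho''(W,a)=\kappa(a)\rho(W,a),\qquad\kappa=u''/u.\tag{2.4}$$
The function $-2\kappa$ is the Schwarzian derivative of $\mu$. It vanishes on an interval exactly when $\mu$ is linear fractional there.

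Let $\bar\rho(x,a)=E[\rho(W,a)\mid X=x]$. At $a=\gamma_0(x)$ we have $\bar\rho=0$ and $\bar\rho'=-w_0(x)$. By (2.4), $|\bar\rho''(x,a)|\le C|a-\gamma_0(x)|$ on $I$. Integrating once and then twice gives
$$|\bar\rho'(x,a)+w_0(x)|\le C|a-\gamma_0(x)|^2,\tag{2.5}$$
$$|\bar\rho(x,a)+w_0(x)\{a-\gamma_0(x)\}|\le C|a-\gamma_0(x)|^3.\tag{2.6}$$
The first bound controls the Riesz regression and the second controls the score.

The estimator is that of CNQS, with a particular residual and weight.

1. Split the sample into a fixed number $L\ge2$ of folds $I_\ell$ of about equal size. Split the complement of each fold into two halves.
2. On the first half compute any learner $\hat\gamma_\ell$. It need not use (2.3).
3. On the second half let $\hat\alpha_\ell$ minimize over a class $\mathcal A_n$, to within $1/n$, the sample average of
$$-2m(W,\alpha)-\rho'(W,\hat\gamma_\ell(X))\,\alpha(X)^2.$$
4. For $i\in I_\ell$ set $\hat\psi_i=m(W_i,\hat\gamma_\ell)+\hat\alpha_\ell(X_i)\rho(W_i,\hat\gamma_\ell(X_i))$. Let $\hat\theta$ and $\hat V$ be the sample mean and variance of the $\hat\psi_i$.

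Step 3 must use the observed derivative $\rho'$, which involves $Y$. Plugging $\hat\gamma_\ell$ into the formula for $w_0$ would bring back a first order error.

### 2.3. Large Sample Inference

**Assumption 3.** The class $\mathcal A_n\subset\Gamma$ is uniformly bounded. It contains a $1/n$-net in the supremum norm with at most $\exp(n\delta_n^2)$ elements, where $\delta_n\ge n^{-1/2}$.

Bounded neural nets with bounded weights and bounded sparse linear classes are standard examples. Write
$$r_n=\delta_n+\inf_{\alpha\in\mathcal A_n}\|\alpha-\alpha_0\|,\qquad\Delta_\ell=\hat\gamma_\ell-\gamma_0.$$

**Theorem 2.1.** *Under Assumptions 1–3, conditionally on $\hat\gamma_\ell$ and with probability at least $1-\zeta$,*
$$\|\hat\alpha_\ell-\alpha_0\|\le C\Big(r_n+\|\Delta_\ell\|_4^2+\sqrt{\ln(1/\zeta)/n}\Big).$$

With the ordinary logistic residual, the corresponding term in Theorem 3.2 of CNQS is of order $\|\Delta_\ell\|$.

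Let $\varphi(W)=m(W,\gamma_0)-\theta_0+\alpha_0(X)\rho(W,\gamma_0(X))$ and $V=E[\varphi(W)^2]$.

**Theorem 2.2.** *Suppose Assumptions 1–3 hold, $r_n\to0$, and $\|\Delta_\ell\|\to_p0$ for each $\ell$. Then $\hat V-V\to_p0$ and*
$$\hat\theta-\theta_0=\frac1n\sum_{i=1}^n\varphi(W_i)+o_p(n^{-1/2})+O_p\Big(\max_\ell\|\Delta_\ell\|\big(r_n+\|\Delta_\ell\|_4^2\big)\Big).$$
*In particular, $\sqrt{n/\hat V}\,(\hat\theta-\theta_0)\to_dN(0,1)$ if $V$ is bounded away from zero and*
$$r_n\|\Delta_\ell\|=o_p(n^{-1/2}),\qquad\|\Delta_\ell\|_4=o_p(n^{-1/6}).$$

To see the size of the gain, suppose $\gamma_0$ and $\alpha_0$ have smoothness $s$ and $t$ in dimension $d$ and are learned at the usual rates. The conditions become $st>d^2/4$ and $s>d/4$, whereas the $n^{-1/4}$ rule asks for $s>d/2$. In Example 2 with $J$ regressors, a learner with $\|\Delta_\ell\|_4=O_p(\sqrt{s\ln J/n})$ meets our second condition when $s\ln J=o(n^{2/3})$. The $n^{-1/4}$ rule asks for $s\ln J=o(n^{1/2})$.

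**Remark 2.3.** When $\Gamma=L^2(X)$, nothing is lost relative to a residual $\lambda(a)\{Y-S\mu(a)\}$ with smooth $\lambda>0$. Its representer $\alpha_\lambda$ satisfies $\alpha_0=\alpha_\lambda\lambda(\gamma_0)\sqrt{\mu'(\gamma_0)}$, so the influence function is the same. Add to $\mathcal A_n$ the functions $\alpha\lambda(\hat\gamma_\ell)\sqrt{\mu'(\hat\gamma_\ell)}$ for $\alpha\in\mathcal A_n$. The approximation error is then at most $C(\inf_{\mathcal A_n}\|\alpha-\alpha_\lambda\|+\|\Delta_\ell\|)$, and the proof, which conditions on $\hat\gamma_\ell$, still applies. Since $\|\Delta_\ell\|_4^2\le C\|\Delta_\ell\|$, one estimator is valid under either the old or the new rate conditions. When $\Gamma$ is restricted, $V$ depends on the residual and can exceed the variance given by the likelihood score.

## 3. Average Effects for Generalized Regressions

### 3.1. Estimation

Now let $\Gamma=L^2(X)$, let $\rho(W,a)$ be a general residual, and define $\bar\rho$ as before. Let $v_m$ be the Riesz representer of $g\mapsto E[m(W,g)]$. Fix an integer $q\ge1$.

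**Assumption 4.** The function $\gamma_0$ and its learners take values in a fixed compact interval $I$. The residual and its first $q+1$ derivatives in $a$ are bounded on $I$. Also $v_m$ is bounded, $\bar\rho(X,\gamma_0(X))=0$, and $\bar\rho'(X,\gamma_0(X))\le-1/M$.

An example is the smoothed quantile residual $\tau-\Phi((a-Y)/h)$ with fixed $h$, where $\Phi$ is the normal distribution function.

The curvature of $\bar\rho$ now depends on the unknown conditional law, so the rescaling has to be learned. Define
$$A_0(x,a)=\sum_{j=0}^{q-1}\beta_{0j}(x)a^j,\qquad G(x,a)=v_m(x)a+A_0(x,a)\bar\rho(x,a),$$
where the *debiasing functions* $\beta_{0j}$ are chosen so that
$$G^{(j)}(x,\gamma_0(x))=0,\qquad j=1,\dots,q.\tag{3.1}$$
By Leibniz's rule, for $j\ge1$,
$$G^{(j)}=1\{j=1\}v_m+\sum_{i=0}^{j}\binom ji A_0^{(i)}\bar\rho^{(j-i)}.\tag{3.2}$$
At $a=\gamma_0(x)$ the term $i=j$ vanishes, and $A_0^{(j-1)}$ has coefficient $j\bar\rho'$. The system (3.1) is therefore triangular, and it has a unique bounded solution. Its first equation says that $\alpha_0(x):=A_0(x,\gamma_0(x))$ is the weighted Riesz representer of CNQS.

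We solve the equations (3.1) by Riesz regressions. Suppress the fold index. For $0\le i<q$, let $\mathcal A_n^{(i)}$ consist of the functions
$$x\mapsto\frac{\partial^i}{\partial a^i}\sum_{j=0}^{q-1}\beta_j(x)a^j\Big|_{a=\hat\gamma(x)},\qquad\beta_0,\dots,\beta_{q-1}\in\mathcal A_n.$$
Start from $\hat f_0=\dots=\hat f_q=0$. A *sweep* runs through $j=1,\dots,q$ in order. At step $j$ it replaces $\hat f_{j-1}$ by a minimizer over $f\in\mathcal A_n^{(j-1)}$, to within $1/n$, of the sample average of
$$-2t_j(W,f)-j\rho'(W,\hat\gamma(X))f(X)^2,$$
where
$$t_j(W,f)=1\{j=1\}m(W,f)+f(X)\sum_{\substack{0\le i\le j\\ i\ne j-1}}\binom ji\hat f_i(X)\rho^{(j-i)}(W,\hat\gamma(X)).$$

In place of step 3 of Section 2.2, divide the second half of the training data into $q^2$ parts of about equal size. Perform $q$ sweeps, using a new part for each minimization, and set $\hat\alpha=\hat f_0$. The procedure uses only $m$, $\rho$ and derivatives of $\rho$. For $q=1$ it is the weighted Riesz regression of CNQS.

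### 3.2. Large Sample Inference

Let $\varphi$ and $V$ be defined as before, and now put
$$r_n=\delta_n+\max_j\inf_{\beta\in\mathcal A_n}\|\beta-\beta_{0j}\|,\qquad\varepsilon_n=\max_\ell\|\hat\gamma_\ell-\gamma_0\|_\infty.$$

**Theorem 3.1.** *Suppose Assumptions 1, 3 and 4 hold, $r_n\to0$, and $\varepsilon_n\to_p0$. Then $\hat V-V\to_p0$ and*
$$\hat\theta-\theta_0=\frac1n\sum_{i=1}^n\varphi(W_i)+o_p(n^{-1/2})+O_p\big(r_n\varepsilon_n+\varepsilon_n^{q+1}\big).$$
*In particular, $\sqrt{n/\hat V}\,(\hat\theta-\theta_0)\to_dN(0,1)$ if $V$ is bounded away from zero, $r_n\varepsilon_n=o_p(n^{-1/2})$, and $\varepsilon_n=o_p(n^{-1/(2q+2)})$.*

The influence function does not depend on $q$, so the additional debiasing functions cost nothing in asymptotic variance.

## 4. Necessary Rate Conditions

### 4.1. Arbitrary Functionals and Auxiliary Functions

Write $W=(O,Z)$, where $Z$ is uniform on $[0,1]$, and let $P_z$ be the law of $O$ given $Z=z$. We consider
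$$\theta=E[F(P_Z)]$$
for a known functional $F$. The auxiliary functions are $z\mapsto B(P_z)\in\mathbb R^q$ for a known map $B$. This covers nonlinear effects of several regressions with common covariates.

Let $\mathbb B$ be a separable Banach space of finite signed measures whose norm dominates total variation. We write $\langle\ell,H\rangle$ for the value of $\ell\in\mathbb B^*$ at $H$. Bounded functions act by integration. The laws $P_z$ range over a set $\mathcal P$ of probability measures that is open in the hyperplane of measures with mass one.

**Assumption 5.**

(i) $F$ is $C^\infty$. There is a $C^\infty$ diffeomorphism $(b,s)\mapsto P(b,s)$ onto $\mathcal P$ with $B(P(b,s))=b$. Its domain is a product of two open balls, one in $\mathbb R^q$ and one in a Banach space.

(ii) Its inverse is Lipschitz, and $P(b,s)$ and $F(P(b,s))$ have bounded derivatives of each order.

(iii) There is a bounded, jointly measurable $\psi_P(o)$ with $\langle\psi_P,P\rangle=F(P)$ and $\langle\psi_P,H\rangle=dF_P(H)$ for all $H$ of mass zero.

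When $\mathbb B$ is finite dimensional and $F$ and $B$ are smooth, this holds on a small neighborhood of any law at which $dB$ is onto.

The function $\psi_P$ is the uncentered influence function. Its error at another law $Q$ is
$$R(P,Q)=F(Q)-\langle\psi_P,Q\rangle.$$
Define the *order* $k$ as the supremum of the integers $j$ such that, at every $P\in\mathcal P$,
$$R(P,Q)=O(\|Q-P\|^j)\quad\text{as }Q\to P\text{ with }B(Q)=B(P).$$

We give the statistician a fit $\hat b(z)\in B(\mathcal P)$ of the auxiliary functions and a fit $\hat P_z\in\mathcal P$ of the whole conditional law. For a fixed $p\in[2,\infty]$, it is known that
$$\big(E\|\hat P_Z-P_Z\|^p\big)^{1/p}\le\varepsilon,\qquad\big(E|\hat b(Z)-B(P_Z)|^2\big)^{1/2}\le\delta,\tag{4.1}$$
with the essential supremum when $p=\infty$. The fit $\hat P$ yields a fit with error $O(\varepsilon)$ of any regression that is a Lipschitz function of $P_z$. Lower bounds under (4.1) therefore also apply when only such a regression is fitted.

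Define
$$\mathcal R_n(\varepsilon,\delta)=\sup_{\hat P,\hat b}\ \inf_{\hat\theta}\ \sup_{(P_z)\text{ satisfying }(4.1)}E|\hat\theta-\theta|,$$
where $\hat\theta$ is any function of the fits and $n$ observations.

**Theorem 4.1.** *Suppose Assumption 5 holds.*

*(a) Either $2\le k\le q+2$ or $k=\infty$.*

*(b) If $k<\infty$ and $\nu=\min(k,p)$, then for all $n$ and $0<\delta\le\varepsilon\le1$,*
$$c\big\{\delta\varepsilon+\min(\delta,\varepsilon^\nu)\big\}\le\mathcal R_n(\varepsilon,\delta)\le C\big\{n^{-1/2}+\delta\varepsilon+\varepsilon^\nu\big\}.$$
*If $k=\infty$, the upper bound holds for every finite $\nu\in[2,p]$, with $C$ depending on $\nu$.*

*(c) Suppose $k<\infty$, and replace the second condition in (4.1) by the knowledge that $B(P_z)$ is an unknown constant. Then the minimax risk is at least $c\,\varepsilon^{\min(k,p)}$ for all $n$ and $0<\varepsilon\le1$.*

Suppose $k<\infty$, $p\ge k$ and $\delta_n\le\varepsilon_n$, and let the auxiliary functions be learned at a nonparametric rate, $\sqrt n\,\delta_n\to\infty$. By part (b), root-$n$ estimation is possible if and only if
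$$\delta_n\varepsilon_n=O(n^{-1/2})\quad\text{and}\quad\varepsilon_n=O(n^{-1/(2k)}).$$
Part (c) shows that even a parametric model for the auxiliary functions does not remove the second condition. Taking $p=2$ shows that mean square guarantees alone never improve on $n^{-1/4}$ when $k$ is finite.

For $q=1$, part (a) leaves only $k=2$, $3$ or $\infty$. When $F$ depends on just two means, this is a form of the Monge–Cayley–Salmon theorem, which says that a surface with a line of third order contact at each point is ruled (see Katz, 2014).

### 4.2. Generalized Regressions

We now find the best order for one arm of a treatment effect. Let $O$ consist of an indicator $D$ and an outcome that is observed when $D=1$. Let $\rho_a=\rho(\cdot,a)$ be a bounded residual that vanishes when $D=0$. Assume that $\mathbb B$ contains the point mass $P_\varnothing$ at $D=0$, and that $a\mapsto\rho_a\in\mathbb B^*$ is $C^\infty$.

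Fix $P_0$ and $a_0$ with $\langle\rho_{a_0},P_0\rangle=0$ and $\langle\rho_{a_0}',P_0\rangle<0$. Near $P_0$, let $F(P)=\gamma(P)$ be the root of $\langle\rho_a,P\rangle=0$ near $a_0$. Then $\theta=E[\gamma_0(Z)]$ with $\gamma_0(z)=\gamma(P_z)$, and
$$\psi_P=\gamma(P)+\alpha(P)\rho_{\gamma(P)},\qquad\alpha(P)=-1/\langle\rho'_{\gamma(P)},P\rangle.\tag{4.2}$$

Call a smooth map $B$ into $\mathbb R^q$ *admissible* if the derivative of $(\gamma,B)$ at $P_0$ is onto $\mathbb R^{q+1}$. This is local variation independence. It excludes auxiliary functions from which $\gamma_0$ could simply be read off. Orders below refer to sufficiently small neighborhoods of $P_0$.

**Theorem 4.2.**

*(a) Suppose $\rho_{a_0},\rho_{a_0}',\dots,\rho_{a_0}^{(q+1)}$ are linearly independent. Then every admissible $B$ has $k\le q+1$. The debiasing functions of Section 3 are admissible and have $k=q+1$.*

*(b) Let $q=1$. An admissible $B$ has $k\ge3$ if and only if both of the following hold locally.*

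- *In $\mathbb B^*$, $\rho_a=\lambda(a)\{Y-S\mu(a)\}$ for some statistics $Y,S$ and smooth functions $\lambda\neq0$ and $\mu$ with $\mu'>0$.*
- *$B$ is a one-to-one function of the Halley representer $\alpha^H(P)=1/\{\langle S,P\rangle\sqrt{\mu'(\gamma(P))}\}$.*

*In that case $k=\infty$ if $\mu$ is linear fractional near $a_0$, and $k=3$ otherwise.*

*(c) Suppose the $\rho_a$ span a space of dimension $q+1$ with basis $\rho_{a_0},\dots,\rho_{a_0}^{(q)}$. Then some admissible $B$ has $k\ge q+2$. For every $q$ there is such a residual with $k=q+2$, so the bound in Theorem 4.1(a) is attained.*

By Theorem 4.1, the exponents in Theorems 2.2 and 3.1 cannot be improved by another estimator or by another admissible choice of as many debiasing functions. With one such function, generalized linear models are the only regressions in this setting that can go below $n^{-1/4}$. They can do so only through the Halley representer.

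**Example 4 (Quantiles).** Let $\rho_a=D(\tau-1\{Y\le a\})$ with $0<\tau<1$ and $0<a_0<1$. Let $\mathbb B$ be spanned by $P_\varnothing$ and the measures on $\{D=1\}$ with a polynomial density $h$ on $[0,1]$ of degree at most $N$, where $N\ge q+2$. For $j\ge1$, $\rho_a^{(j)}$ maps $h$ to $-h^{(j-1)}(a)$. The first $q+1$ derivatives at $a_0$ are independent. They vanish at $h(y)=(y-a_0)^e$, where $e$ is the odd member of $\{q+1,q+2\}$, while $\rho_{a_0}$ is positive there. So part (a) applies and the threshold is $n^{-1/(2q+2)}$. For this nondifferentiable residual we attain the threshold only when fits of the debiasing functions are supplied, as in Theorem 4.1. The Riesz regressions of Section 3 need a smooth residual.

## Appendix A. Proofs

### A.1. Results of Sections 2 and 3

We first record a standard bound for quadratic empirical risk minimization, of the same type as Theorem 3.2 of CNQS.

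**Lemma A.1.** *Let $K\ge1$ and $\delta\ge n^{-1/2}$, and assume the following.*

- *The functions in $\mathcal A$, a function $f_0(X)$ and a weight $w(W)$ are bounded by $K$.*
- *$\mathcal A$ contains a $K/n$-net in the supremum norm with at most $\exp(Kn\delta^2)$ elements.*
- *On the span of $\mathcal A\cup\{f_0\}$, $t(W,g)$ is linear in $g$, with $|t(W,g)|\le K\|g\|_\infty$, $E[t(W,g)^2]\le K\|g\|^2$ and $|E[t(W,g)-wf_0g]|\le\eta\|g\|$.*
- *$\|E[w\mid X]-w_*\|\le\eta$ for some $w_*(X)\in[1/K,K]$.*

*Let $\hat f$ minimize over $\mathcal A$, to within $1/n$, the average of $wf^2-2t(W,f)$ over at least $n/K$ observations. Then with probability at least $1-\zeta$,*
$$\|\hat f-f_0\|\le C_K\Big(\delta+\inf_{f\in\mathcal A}\|f-f_0\|+\eta+\sqrt{\ln(1/\zeta)/n}\Big).$$

*Proof.* For $g=f-f_0$, the loss of $f$ minus the loss of $f_0$ is
$$\ell_g=wg^2+2\{wf_0g-t(W,g)\}.$$
The hypotheses give $|\ell_g|\le C$, $E[\ell_g^2]\le C\|g\|^2$ and $|\ell_g-\ell_{\tilde g}|\le C\|g-\tilde g\|_\infty$. Since $|g|\le2K$, they also give
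$$|E\ell_g-E[w_*g^2]|\le C\eta\|g\|.$$

Put $\xi^2=\delta^2+\ln(1/\zeta)/n$ and let $E_n$ denote the sample average. Apply Bernstein's inequality and a union bound on the net, and extend to $\mathcal A$ by the Lipschitz bound. With probability at least $1-\zeta$,
$$|(E_n-E)\ell_g|\le C(\xi\|g\|+\xi^2)\quad\text{for all }f\in\mathcal A.$$
Take $g_*=f_*-f_0$ with $f_*\in\mathcal A$ and $\|g_*\|\le\inf_{\mathcal A}\|f-f_0\|+\xi$. Let $\hat g=\hat f-f_0$. From $E_n\ell_{\hat g}\le E_n\ell_{g_*}+1/n$ we obtain
$$K^{-1}\|\hat g\|^2\le K\|g_*\|^2+C(\eta+\xi)(\|\hat g\|+\|g_*\|)+C\xi^2.$$
Solving this quadratic inequality gives the result. ∎

**Proof of Theorem 2.1.** Condition on $\hat\gamma_\ell$. Apply Lemma A.1 with $f_0=\alpha_0$, $t=m$, $w=-\rho'(W,\hat\gamma_\ell(X))$ and $w_*=w_0$. By (2.5), $\|E[w\mid X]-w_0\|\le C\|\Delta_\ell\|_4^2$. By (2.2),
$$E[m(W,g)-w\alpha_0g]=E[(w_0-E[w\mid X])\alpha_0g].$$
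We may therefore take $\eta=C\|\Delta_\ell\|_4^2$. ∎

**Proof of Theorem 2.2.** Fix a fold and condition on the data outside it. Let $\hat\psi(W)$ be the fitted score. By (2.2) and (2.6),
$$E\hat\psi-\theta_0=E[w_0\alpha_0\Delta_\ell]+E[\hat\alpha_\ell\,\bar\rho(X,\hat\gamma_\ell(X))]=-E[w_0(\hat\alpha_\ell-\alpha_0)\Delta_\ell]+O(\|\Delta_\ell\|_3^3).$$
The Cauchy–Schwarz inequality gives $\|\Delta_\ell\|_3^3\le\|\Delta_\ell\|\,\|\Delta_\ell\|_4^2$. With Theorem 2.1, this bounds the bias by the stated $O_p$ term.

By Assumption 1 and boundedness,
$$\|\hat\psi-\theta_0-\varphi\|\le C(\|\Delta_\ell\|+\|\hat\alpha_\ell-\alpha_0\|)\to_p0.\tag{A.1}$$
By the conditional Chebyshev inequality, the fold average of $\hat\psi-\theta_0-\varphi$ differs from its conditional mean by $o_p(n^{-1/2})$. Summing over folds gives the expansion.

The conditional Markov inequality and (A.1) give $n^{-1}\sum_i\{\hat\psi_i-\theta_0-\varphi(W_i)\}^2\to_p0$. Since $\varphi$ is bounded, $\hat V-V\to_p0$. Lyapunov's theorem gives the normal limit. ∎

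**Proof of Theorem 3.1.** Fix a fold, condition on $\hat\gamma$, and put $\varepsilon=\|\hat\gamma-\gamma_0\|_\infty$. With probability tending to one, $\varepsilon\le1$ and $-\bar\rho'(X,\hat\gamma(X))\ge1/(2M)$. We work on this event.

The derivative $G^{(q+1)}$ is bounded. So (3.1) and Taylor's theorem give
$$|G(X,\hat\gamma(X))-v_m(X)\gamma_0(X)|\le C\varepsilon^{q+1},\qquad|G^{(j)}(X,\hat\gamma(X))|\le C\varepsilon^{q+1-j}\tag{A.2}$$
for $1\le j\le q$.

Let $f_i(x)=A_0^{(i)}(x,\hat\gamma(x))$, and let $e_i=\|\hat f_i-f_i\|$ be the current error. Note that $e_q=0$ throughout. Each class $\mathcal A_n^{(i)}$ is bounded, contains a $C/n$-net with at most $\exp(qn\delta_n^2)$ elements, and lies within $Cr_n$ of $f_i$.

Consider the update of $\hat f_{j-1}$, and put $w=-j\rho'(W,\hat\gamma(X))$. Condition on the earlier updates. By (3.2),
$$E[t_j(W,g)-wf_{j-1}g]=E\Big[g\Big\{G^{(j)}+\sum_{i\le j,\ i\ne j-1}\binom ji(\hat f_i-f_i)\bar\rho^{(j-i)}\Big\}\Big],$$
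where $G$, $\bar\rho$ and their derivatives are evaluated at $(X,\hat\gamma(X))$. The term $i=j$ contains the factor $\bar\rho(X,\hat\gamma(X))=O(\varepsilon)$. Apply Lemma A.1 with $w_*=E[w\mid X]$, and write $i=j-1$. After the update,
$$e_i=O_p\Big(r_n+\varepsilon^{q-i}+\sum_{l<i}e_l+\varepsilon e_{i+1}\Big).\tag{A.3}$$

We claim that $e_i=O_p(r_n+\varepsilon^{\min(s,q-i)})$ after sweep $s$. For $s=0$ this holds by boundedness. During sweep $s$, the errors $e_l$ with $l<i$ have already been updated, and their exponents are at least $\min(s,q-i)$. The error $e_{i+1}$ comes from the previous sweep, and
$$1+\min(s-1,q-i-1)=\min(s,q-i).$$
The claim follows from (A.3) by induction. After $q$ sweeps, $e_0=O_p(r_n+\varepsilon^q)$.

By (A.2), the conditional bias of the score is
$$E[G(X,\hat\gamma(X))-v_m\gamma_0]+E[(\hat f_0-f_0)\bar\rho(X,\hat\gamma(X))]=O_p(\varepsilon^{q+1}+r_n\varepsilon).$$
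Also $\|\hat f_0-\alpha_0\|\le e_0+C\varepsilon\to_p0$. Hence (A.1) holds, and the rest of the preceding proof applies. ∎

### A.2. Results of Section 4

Fix constant fits $\hat P_z=P$ and $\hat b(z)=B(P)$. Call a finite mixture with weights $w_i$ and components $P_i\in\mathcal P$ *feasible* if
$$\Big(\sum_iw_i\|P_i-P\|^p\Big)^{1/p}<\varepsilon,\qquad\max_i|B(P_i)-B(P)|\le\delta,$$
with a maximum in the first condition when $p=\infty$. Its *mean* is $\sum_iw_iP_i$ and its *value* is $\sum_iw_iF(P_i)$.

**Lemma A.2.** *If two feasible mixtures have the same mean and their values differ by $d$, then $\mathcal R_n(\varepsilon,\delta)\ge|d|/2$ for every $n$. If $B$ is constant across the components of each mixture, the bound also holds when $B(P_z)$ is known to be constant in $z$.*

*Proof.* Divide $[0,1]$ into $N$ equal cells. Given a mixture, assign the law $P_i$ to a fixed number $Nw_i+O(1)$ of the cells, choosing the assignment uniformly at random. For large $N$, every assignment satisfies (4.1). All assignments have the same $\theta$, which tends to the value of the mixture.

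Fix $n$ and let $N\to\infty$. The $Z_i$ fall in distinct cells with probability tending to one. The labels of $n$ distinct cells converge in total variation to independent draws from $(w_i)$. So the law of the sample, averaged over assignments, converges in total variation to a limit that depends only on the mean of the mixture.

The two averaged laws thus have total variation distance $o(1)$. For any estimator, the sum of its two average risks is at least $|d|-o(1)$. ∎

**Proof of Theorem 4.1.**

*Part (a).* Put $R_b(s,s')=R(P(b,s),P(b,s'))$. This function is smooth, since $P\mapsto\psi_P\in\mathbb B^*$ is determined by $F$ and $dF$. Assumption 5(iii) gives $k\ge2$.

By the definition of $k$, the derivatives $D_{s'}^jR_b$ with $j<k$ vanish on the diagonal $s'=s$. Differentiating an identity $D_s^iD_{s'}^jR_b=0$ along the diagonal gives $D_s^{i+1}D_{s'}^jR_b=-D_s^iD_{s'}^{j+1}R_b$ there. By induction on $i$,
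$$D_s^iD_{s'}^jR_b(s,s)=0\quad\text{whenever }i+j<k.\tag{A.4}$$

Suppose $k<\infty$. Then there are a point $(b,s)$ and a direction $h$ with $c_*:=D_{s'}^kR_b(s,s)[h,\dots,h]\ne0$. Put $P_t=P(b,s+th)$ and $P=P(b,s)$. Let $P^{(j)}$ and $\psi^{(i)}$ be the derivatives of $P_t$ and $\psi_{P_t}$ at $t=0$. For $i\ge1$, the corresponding mixed derivative of $R_b$ is $-\langle\psi^{(i)},P^{(j)}\rangle$. The same induction gives
$$\langle\psi^{(i)},P^{(j)}\rangle=\begin{cases}0,&i+j<k,\\(-1)^{i+1}c_*,&i+j=k.\end{cases}\tag{A.5}$$

Consider the matrix of these pairings for $1\le i\le k-2$ and $2\le j\le k-1$. It is zero on one side of its antidiagonal and nonzero on the antidiagonal. Hence $\psi^{(1)},\dots,\psi^{(k-2)}$ are linearly independent.

By (A.4) with $j=0$ and $j=1$, each of these functionals vanishes at $P$ and on the whole tangent space of the level set of $B$ at $P$. That tangent space and $P$ together span a subspace of codimension $q$ in $\mathbb B$. Therefore $k-2\le q$.

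*Upper bound in (b).* Write $P_z=P(b_z,s_z)$, and let $\hat s_z$ be the second coordinate of $\hat P_z$. Put $\tilde P_z=P(\hat b(z),\hat s_z)$ and
$$\hat\theta=\frac1n\sum_{i=1}^n\psi_{\tilde P_{Z_i}}(O_i).$$
This estimator has standard deviation at most $Cn^{-1/2}$ and bias $-E[R(\tilde P_Z,P_Z)]$.

The function $(b,s)\mapsto R(\tilde P_z,P(b,s))$ has bounded derivatives. At $(\hat b(z),\hat s_z)$ it vanishes together with its gradient and its $s$-derivatives of order less than $k$. For each finite integer $j\le k$, Taylor's theorem gives
$$|R(\tilde P_z,P_z)|\le C\big\{|b_z-\hat b(z)|^2+|b_z-\hat b(z)|\,\|s_z-\hat s_z\|+\|s_z-\hat s_z\|^j\big\}.$$
Choose $j\ge\nu$. The quantity $\|s_z-\hat s_z\|$ is bounded and is at most $C\|P_z-\hat P_z\|$. The bias is therefore at most $C(\delta^2+\delta\varepsilon+\varepsilon^\nu)$, and $\delta^2\le\delta\varepsilon$.

*Lower bounds in (b).* We use the curve $P_t$ from part (a), the constant fits $P$ and $b$, and three pairs of mixtures. Throughout, $c_0$ is a sufficiently small constant.

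*First pair.* Let $w_j=2^{1-k}\binom kj$ for $0\le j\le k$. Let $J_+$ and $J_-$ contain the indices with $k-j$ even and odd, respectively. The weights sum to one on each set. The measure
$$H=\sum_{J_+}w_jP_{j\tau}-\sum_{J_-}w_jP_{j\tau}$$
is a multiple of a $k$th finite difference, so it has mass zero and norm $O(\tau^k)$.

Define $\Lambda(\tau,y)=\sum_{J_-}w_jP((b,s+j\tau h)+y)$. Its derivative in $y$ at $(0,0)$ is the derivative of the chart, which is invertible. By the implicit function theorem, for small $\tau$ there is $y=O(\tau^k)$ with $\Lambda(\tau,y)=\Lambda(\tau,0)+H$. Put $Q_j=P((b,s+j\tau h)+y)$.

The mixtures $(w_j,P_{j\tau})_{J_+}$ and $(w_j,Q_j)_{J_-}$ have the same mean. On the first, $B$ equals $b$. On the second, $B$ equals a constant $b+O(\tau^k)$. All components are within $O(\tau)$ of $P$.

Because the means agree, we may replace $F$ by $R(P,\cdot)$ when comparing values. The derivative of $R(P,\cdot)$ is $O(\tau)$ at distance $O(\tau)$ from $P$, so $R(P,Q_j)=R(P,P_{j\tau})+O(\tau^{k+1})$. The values therefore differ by
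$$2^{1-k}\sum_{j=0}^k(-1)^{k-j}\binom kjR(P,P_{j\tau})+O(\tau^{k+1})=2^{1-k}c_*\tau^k+O(\tau^{k+1}).$$
Both mixtures are feasible for $\tau=c_0\min(\varepsilon,\delta^{1/k})$. Lemma A.2 gives the lower bound $c\min(\delta,\varepsilon^k)$.

*Second pair.* Suppose $p<k$. Fix a point $Q$ on the curve with $R(P,Q)\ne0$. Compare the mixture with weights $1-t$ and $t$ on $P$ and $Q$ against the single law $P+t(Q-P)$. Their means agree, $B$ is constant on each, and their values differ by $tR(P,Q)+O(t^2)$. Both are feasible for $t=c_0\min(\delta,\varepsilon^p)$. This gives the lower bound $c\min(\delta,\varepsilon^p)$.

*Third pair.* Let $H_1=P^{(k-1)}$. It has mass zero, and $\langle\psi^{(1)},H_1\rangle=c_*$ by (A.5). Compare the equal mixture of $P$ and $P_\tau+\sigma H_1$ with the equal mixture of $P_\tau$ and $P+\sigma H_1$. Their means agree. Their values differ by half the mixed second difference of $(\tau,\sigma)\mapsto F(P_\tau+\sigma H_1)$, which is
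$$\tfrac12\tau\sigma\{c_*+O(\tau+\sigma)\}.$$
Since $\delta\le\varepsilon$, both are feasible for $\tau=c_0\varepsilon$ and $\sigma=c_0\delta$. This gives the lower bound $c\delta\varepsilon$ and completes (b).

*Part (c).* The first two pairs have constant $B$ and did not use $\delta\le\varepsilon$. Apply them with $\delta=1$. ∎

**Proof of Theorem 4.2.** We begin with two observations.

First, suppose $B$ is admissible and $k\ge3$. Take a local chart $P(a,b,s)$ on a product of balls, with $\gamma=a$ and $B=b$. Equation (A.4) applies with $(a,s)$ as coordinates on the level sets of $B$. With (4.2), it gives
$$0=\langle D_s\psi,\partial_aP\rangle=(D_s\alpha)\langle\rho_a,\partial_aP\rangle.$$
Differentiating $\langle\rho_a,P(a,b,s)\rangle=0$ shows that $\langle\rho_a,\partial_aP\rangle=-\langle\rho_a',P\rangle\ne0$. Hence $\alpha$ does not depend on $s$, and
$$\psi=a+\alpha(a,b)\rho_a.$$
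Let $N_{a,b}\subset\mathbb B^*$ be the space of functionals that vanish at $P(a,b,s)$ for every $s$. Its members vanish at one point of this fiber and on its tangent space there, so $\dim N_{a,b}\le q+1$. By the definition of $\gamma$ and (A.4) with $j=0$,
$$\rho_a\in N_{a,b},\qquad\partial_a^i\psi\in N_{a,b}\quad\text{for }1\le i<k.\tag{A.6}$$

Second, all derivatives of $\rho_a$ vanish at $P_\varnothing$, so the constant function $1$ is not in their span. If $\rho_{a_0},\dots,\rho_{a_0}^{(q)}$ are independent, they therefore remain independent on the measures of mass zero. It follows that
$$T(P)=\big(\gamma(P),\langle\rho'_{\gamma(P)},P\rangle,\dots,\langle\rho^{(q)}_{\gamma(P)},P\rangle\big)$$
has a surjective derivative at $P_0$. Any $B$ for which $(\gamma,B)$ is a local diffeomorphism applied to $T$ is then admissible.

*Part (a).* Suppose $k\ge q+2$. By (A.6), the $q+2$ functionals $\rho_a,\partial_a\psi,\dots,\partial_a^{q+1}\psi$ lie in $N_{a,b}$. Now $\partial_a^i\psi$ equals $\alpha\rho_a^{(i)}$ plus a combination of $1$ and lower derivatives of $\rho_a$, and $\alpha\ne0$. So these functionals are independent at $a_0$. This contradicts $\dim N_{a,b}\le q+1$.

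For attainment, let $B(P)$ be the coefficient vector of the polynomial defined by (3.1), with $v_m=1$ and $\bar\rho=\langle\rho_a,P\rangle$. This polynomial is the Taylor polynomial of degree $q-1$ of $-(a-\gamma(P))/\langle\rho_a,P\rangle$ at $\gamma(P)$. Taking the reciprocal of a truncated power series with nonzero constant term is a diffeomorphism, so $B$ is admissible.

Suppose $B(P)=B(Q)$, with common polynomial $A$. Put $G_Q(a)=a+A(a)\langle\rho_a,Q\rangle$. Since $\alpha(P)=A(\gamma(P))$, equations (4.2) and (3.1) give
$$R(P,Q)=G_Q(\gamma(Q))-G_Q(\gamma(P))=O(|\gamma(P)-\gamma(Q)|^{q+1}).$$
Thus $k\ge q+1$.

*Part (b).* Suppose $k\ge3$. Fix $b$ and put $\tilde\rho_a=\alpha(a,b)\rho_a$. By (A.6), the functionals $\tilde\rho_a$, $1+\tilde\rho_a'$ and $\tilde\rho_a''$ lie in a space of dimension at most two. The first is nonzero, and only the second is nonzero at $P_\varnothing$. Hence
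$$\tilde\rho_a''=\kappa(a)\tilde\rho_a\tag{A.7}$$
for a smooth scalar function $\kappa$.

Take $b=B(P_0)$. Let $u_1,u_2$ solve $u''=\kappa u$ with initial values $(u,u')=(1,0)$ and $(0,1)$ at $a_0$. Then $\tilde\rho_a=u_1(a)Y-u_2(a)S$ for fixed $Y,S\in\mathbb B^*$. These are linear combinations of two of the $\rho_a$, so they are represented by bounded statistics. The Wronskian $u_1u_2'-u_1'u_2$ equals one. Near $a_0$, the function $\mu=u_2/u_1$ therefore has $\mu'=u_1^{-2}$, and $\tilde\rho_a$ is the Halley residual (2.3).

For any other $b$, write $\alpha(a,b)\rho_a=f(a)\tilde\rho_a$. This also satisfies an equation of the form (A.7), which forces $2f'\tilde\rho_a'$ to be a multiple of $\tilde\rho_a$. Evaluating at a law with $\gamma(P)=a$ gives $f'=0$. By (4.2), the constant $f$ equals $\alpha^H(P)$. Thus $\alpha^H$ is a smooth function of $B$. Mixing $P$ with $P_\varnothing$ changes $\alpha^H$ at a nonzero rate, so this function is locally one-to-one.

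Conversely, suppose the two conditions hold, and let $\tilde\rho$ be the Halley residual. Rescaling the residual does not change (4.2). For $B(P)=B(Q)$ and $\Delta=\gamma(P)-\gamma(Q)$, equation (2.4) and Taylor's theorem give
$$R(P,Q)=-\Delta-\alpha^H(Q)\langle\tilde\rho_{\gamma(P)},Q\rangle=\tfrac16\kappa(\gamma(Q))\Delta^3+O(\Delta^4).$$
Hence $k\ge3$. By admissibility, $\gamma$ varies freely on the level sets of $B$, so $k=3$ unless $\kappa$ vanishes near $a_0$. If it does vanish, then $\mu$ is linear fractional, $\tilde\rho$ is affine, and $R(P,Q)=0$.

*Part (c).* Near $a_0$, the functional $\rho_a^{(q+1)}$ is a smooth linear combination of the lower derivatives. So $\mathcal L\rho=0$ for an operator $\mathcal L=\sum_{j=0}^{q+1}c_j(a)\partial_a^j$ with $c_{q+1}=1$. Define the operator $\mathcal L_1=\sum_{j\ge1}jc_j(a)\partial_a^{j-1}$, which has order $q$. For any constant $\gamma$ and smooth function $\omega$,
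$$\mathcal L\{(a-\gamma)\omega\}=(a-\gamma)\mathcal L\omega+\mathcal L_1\omega.\tag{A.8}$$

Given $Q$, put $\gamma=\gamma(Q)$. Let $\omega_Q$ solve $\mathcal L_1\omega=0$ with
$$j\,\omega^{(j-1)}(\gamma)=-\langle\rho_\gamma^{(j)},Q\rangle,\qquad j=1,\dots,q.$$
Let $B(Q)$ be the coordinates of $\omega_Q$ in a fixed basis of solutions. Initial values correspond smoothly and invertibly to these coordinates, so $B$ is admissible.

Let $e(a)=\langle\rho_a,Q\rangle+(a-\gamma)\omega_Q(a)$. By construction $e^{(j)}(\gamma)=0$ for $0\le j\le q$. By (A.8), $\mathcal Le=(a-\gamma)\mathcal L\omega_Q$. Evaluating this identity and its derivative at $\gamma$ gives
$$e^{(q+1)}(\gamma)=0,\qquad e^{(q+2)}(\gamma)=(\mathcal L\omega_Q)(\gamma).$$
If $B(P)=B(Q)$, then $\alpha(P)=1/\omega_Q(\gamma(P))$, and so
$$R(P,Q)=-e(\gamma(P))/\omega_Q(\gamma(P)).$$
Hence $k\ge q+2$, with equality if $(\mathcal L\omega_Q)(\gamma(Q))\ne0$ for some $Q$.

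Finally, let the outcome $Y$ take values in $\{0,\dots,q\}$, let $P_0$ have full support, and put
$$\rho_a=D\big(1\{Y=0\}-1\{Y\ge1\}e^{aY}\big).$$
Then $\mathcal L=\chi(\partial_a)$ and $\mathcal L_1=\chi'(\partial_a)$, where $\chi(x)=\prod_{j=0}^q(x-j)$. The polynomials $\chi$ and $\chi'$ are coprime. So the nonzero function $\omega_Q$ cannot also solve $\mathcal L\omega=0$ on an interval. Since $\gamma(Q)$ ranges over an interval on each level set of $B$, we obtain $k=q+2$. ∎
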